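\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact uniform null controllability of periodic semidiscrete parabolic systems: a geometric criterion and a topological obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general controllability results for semidiscrete parabolic equations, such as \cite{LT06} and \cite{N11}, leave a remainder at the final time. We study when it can be removed for symmetric coercive schemes on periodic meshes, with any stencil, any number of unknowns per cell and in any dimension. The equation is posed on a torus, or on the whole space with a periodic open control set. Suppose that, whenever a level set of the dispersion relation contains a translate of a subspace $L$, the control set meets every translate of $L^\perp$. We prove that, on all fine meshes, every state can then be steered exactly to zero in any time $T\le1$, at a cost $e^{C/T}$ independent of the mesh. Coefficients analytic in a wide enough strip are allowed, if the principal ones are nearly constant. For constant coefficients on the whole space, the condition is necessary for the closure of the control set. Analyticity cannot be weakened to smoothness: in dimension at least two, every scalar scheme whose dispersion relation is a Morse function loses controllability from a small ball under suitable mesh dependent potentials, complex in general, which are bounded in $C^\infty$. An application is given to finite differences in a box with Dirichlet boundary control.
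\end{abstract}

\section{Introduction}
Let us consider the controlled heat equation
\begin{equation}\label{cont}
\dot y=\Delta y+1_\omega u,\qquad y(0)=y_0,
\end{equation}
where $\omega$ is a nonempty open set. On a torus or a smooth bounded domain, every $y_0$ can be steered to zero in any time $T\le 1$, at a cost $e^{C/T}$ (see \cite{LR95}, \cite{M10}). A finite difference or finite element method of mesh size $h$ turns (\ref{cont}) into a system
\begin{equation}\label{disc}
\dot y_h=A_hy_h+B_hu_h,\qquad y_h(0)=y_{0h}.
\end{equation}
The basic question is whether one can achieve $y_h(T)=0$ with controls that remain bounded as $h\to0$.

For finite differences in one dimension the answer is positive \cite{LZ98}. In two dimensions it is negative in general. Kavian observed that the five point Laplacian of a square has an eigenvector supported on the diagonal (see \cite{Z06}). The theory has therefore turned to a weaker property, in which $y_h(T)$ is only small. Labb\'e and Tr\'elat \cite{LT06} obtained a remainder of order $h^\beta$ for a general class of schemes. Nguyen \cite{N11} studied the same property for controls in $L^q$, $q>2$, with Dirichlet boundary control in view, and left aside the exact null controllability of (\ref{disc}) (see Remark 4.4 there). Discrete Carleman estimates give exponentially small remainders for finite differences in boxes \cite{BHL10}, \cite{BL14}, and boundary controls are treated in \cite{AB20}. More recently, L\"u and Wang \cite{LW26} reached a remainder $\exp(-ch^{-4/5})$ for linear elements on graded meshes with small time steps. Bourroux, Jaming and Wang \cite{BJW26} reached $\exp(-cT/h^2)$ on the lattice $h\Z^d$, with bounded potentials and equidistributed control sets. In these works the top of the discrete spectrum is left to dissipation.

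In this article we control the whole spectrum, for all symmetric coercive schemes on periodic meshes. This class contains centered finite differences of any order and conforming finite elements of any degree. We work on the torus, or on the whole space with a periodic control set. The results are the following.
\begin{itemize}
\item Each scheme determines finitely many families of parallel affine subspaces, often none of positive codimension. If $\omega$ meets all these subspaces, then for small $h$ the system (\ref{disc}) is \textbf{exactly null controllable, with the cost $e^{C/T}$ of the continuous equation} and with controls in $L^\infty$ in time. No relation between $T$ and $h$ is required. The reason is a spectral inequality with constant $e^{C/h}$, valid in \emph{every} spectral window of length $\delta h^{-2}$. Both statements persist for variable coefficients that are analytic in a wide enough strip, the principal ones being nearly constant (Theorem \ref{main}).
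\item If $\overline\omega$ misses one of these subspaces, then the constant coefficient system on the whole space is not null controllable for small $h$ (Theorem \ref{nec}). Hence, up to the boundary of $\omega$, examples of Kavian's type are the only obstruction there.
\item A better stencil does not help for smooth coefficients. In dimension $d\ge2$, a scalar dispersion relation that is a Morse function has a saddle point, for topological reasons. Such a point destroys controllability from a small ball, for suitable potentials $V_h$ bounded in $C^\infty$. These potentials are complex in general, and real for the usual schemes (Theorem \ref{nogo}).
\end{itemize}
We also treat Dirichlet boundary control for the standard finite difference scheme in a box, under the same geometric condition. There the exact discrete controls of minimal $L^q$ norm, $1<q<\infty$, converge strongly, and the penalization used in \cite{N11} is not needed.

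The main tool is an uncertainty principle for lattice functions whose frequencies lie near a real algebraic set. The closest earlier result we know is due to Cohen \cite[Proposition 5]{C22}. He showed that pairs of orthogonal lines are the only obstruction to a qualitative uncertainty principle on $(\Z/N\Z)^2$, for closed sets of measure zero. See \cite{LiZ26} for Cantor sets in higher dimension. We borrow from \cite{C22} the idea of a multiplier of low degree that confines the frequencies to lines or planes. His multiplier comes from the arithmetic of roots of unity. We need a bound $e^{CN}$ on its size, and we construct it differently, by induction on algebraic sets and by a separation argument in the tradition of Kahane \cite{K62} and Jaffard \cite{J90}.

The paper is organized as follows. Section 2 describes periodic schemes and Section 3 recalls the duality argument. The results are stated in Section 4 and proved in Section 5. Section 6 contains examples and the case of Dirichlet boundary control. The multiplier is constructed in the Appendix.

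\section{A short review on periodic schemes}
We write $\T^d=\R^d/2\pi\Z^d$. Distances in $\R^d$ and $\T^d$ are taken in the maximum norm, and $Y_r$ is the open $r$-neighbourhood of a set $Y\subset\T^d$. A trigonometric polynomial $P(\theta)=\sum_{|l|\le a}p_le^{il\cdot\theta}$ is said to have degree at most $a$. We set
\[
\|P\|_1=\sum_l|p_l|,\qquad P(D)y(n)=\sum_lp_l\,y(n+l)\quad(n\in\Z^d).
\]
The norm $\|\cdot\|_1$ is submultiplicative.

Let $h=1/N$, with $N$ a positive integer. The unknown $y(n)\in\CC^m$ collects the degrees of freedom of the cell at $hn$. A \emph{periodic scheme} is given by two $m\times m$ matrices $K(\theta)$, $M(\theta)$ of trigonometric polynomials, the symbols of the stiffness and mass matrices. They are Hermitian for every $\theta$, and $M(\theta)$ is positive definite. Let $\omega\subset\R^d$ be open and $\Z^d$-periodic. The control system is
\begin{equation}\label{scheme}
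M(D)\dot y+h^{-2}K(D)y+W_hy=1_\omega(hn)\,u .
\end{equation}
Here $W_h$ is a finite difference operator with $N$-periodic coefficients. It accounts for the variable coefficients of the equation.

The state space $X_h$ is either $\ell^2(\Z^d;\CC^m)$ (the whole space), or one of the finite dimensional spaces
\[
X_{h,\kappa}=\{y:\ y(n+Nl)=e^{i\kappa\cdot l}y(n)\ \text{for all } n,l\in\Z^d\},\qquad\kappa\in[-\pi,\pi]^d .
\]
The torus corresponds to $\kappa=0$. We put $\langle y,z\rangle=h^d\sum_n y(n)\cdot\overline{z(n)}$, the sum running over $\Z^d$ in the first case and over one period in the second. The control space $U_h$ consists of the elements supported in $\{hn\in\omega\}$, with this inner product. The space $X_h$ carries the inner product $(y,z)=\langle M(D)y,z\rangle$. The two norms are equivalent uniformly in $h$. Thus (\ref{scheme}) has the form (\ref{disc}), with
\[
A_h=A_h^0-M(D)^{-1}W_h,\qquad A_h^0=-h^{-2}M(D)^{-1}K(D),\qquad B_h^*\psi=1_\omega\psi .
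\]

Let $G_N=2\pi h\Z^d/2\pi\Z^d$. Every $y\in X_{h,\kappa}$ is an orthogonal sum of \emph{Bloch waves} $\hat y(\theta)e^{in\cdot\theta}$, with $\theta\in h\kappa+G_N$. The $\theta$ for which $\hat y(\theta)\ne0$ are the \emph{frequencies} of $y$. By the Floquet transform, the system on the whole space is the direct integral of the systems on the spaces $X_{h,\kappa}$ (see \cite{Ku16}).

The level sets of the dispersion relation, or \emph{Fermi surfaces}, are
\[
\F_\tau=\{\theta\in\T^d:\ \det(K(\theta)-\tau M(\theta))=0\},\qquad\tau\in\R .
\]
We call a linear subspace $L\subset\R^d$ \emph{flat} if some Fermi surface contains a translate of $L$ modulo $2\pi\Z^d$. In particular $\{0\}$ is flat. A subspace is \emph{rational} if it is spanned by integer vectors. Its image in $\T^d$ is then a subtorus.

\begin{Lemma}\label{finite}
There are finitely many rational flat subspaces $L_1,\dots,L_s$ such that every flat subspace is contained in one of them.
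\end{Lemma}
\begin{proof}
Write $\det(K-\tau M)=\sum_{l\in S}f_l(\tau)e^{il\cdot\theta}$, with $S$ finite and independent of $\tau$. Split $S$ into classes modulo $L^\perp$. The determinant vanishes on $\theta+L$ if and only if the sum over each class vanishes at $\theta$. Let $L'\supset L$ be the orthogonal complement of $(S-S)\cap L^\perp$. It defines the same classes as $L$, so it is flat if $L$ is. It is rational, and there are finitely many possibilities for it.
\end{proof}

\section{Duality}
Suppose that
\begin{equation}\label{obs0}
\|e^{TA_h^*}\psi\|\le C_T\int_0^T\|B_h^*e^{tA_h^*}\psi\|\,dt\qquad\text{for every }\psi\in X_h .
\end{equation}
Then $B_h^*e^{(T-\cdot)A_h^*}\psi\mapsto-(e^{TA_h^*}\psi,y_{0h})$ is a well defined linear form on a subspace of $L^1(0,T;U_h)$, of norm at most $C_T\|y_{0h}\|$. By the Hahn--Banach theorem it is represented by some $u_h$, and Duhamel's formula gives
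\begin{equation}\label{control}
y_h(T)=0,\qquad\|u_h\|_{L^\infty(0,T;U_h)}\le C_T\|y_{0h}\| .
\end{equation}
So (\ref{obs0}) covers all exponents $q$ at once.

Conversely, let $v$ be an eigenvector of $A_h^*$ with $B_h^*v=0$. Then $(y_h(t),v)$ is an exponential that does not depend on the control, and the system is not null controllable in any time.

\section{The main results}
We use the following assumptions.

\medskip
\textbf{(H1)} The scheme is coercive: there is $c>0$ such that $K(\theta)\ge c|\theta|^2M(\theta)$ for all $\theta\in[-\pi,\pi]^d$.

\textbf{(H2)} For every flat subspace $L$, the set $\omega$ meets every translate of $L^\perp$.

\textbf{(H3)} The operator $W_h$ is symmetric for $\langle\cdot,\cdot\rangle$. For every $\kappa$ and all Bloch waves $y,y'\in X_{h,\kappa}$, of frequencies $\theta,\theta'$, one has
\[
|\langle W_hy,y'\rangle|\le e^{-R|\theta-\theta'|/h}\,(Qy,y)^{1/2}(Qy',y')^{1/2},\qquad Q=C_0-\eta A_h^0 ,
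\]
where $R\ge1$, $\eta>0$ and $C_0\ge1$ do not depend on $h$ and $\kappa$.

\medskip
\textbf{Remark 4.1.} Conforming finite elements on a periodic mesh satisfy (H1), because a function with quasi-momentum $\theta$ satisfies $\int|\nabla y|^2\ge|\theta|^2\int|y|^2$ on the unit cell. For the operator $\operatorname{div}((I+a)\nabla)-V$, with $a$ real symmetric, $V$ real and both $\Z^d$-periodic, one has $\langle W_hy,y'\rangle=\int a\nabla y\cdot\nabla\overline{y'}+Vy\overline{y'}$. Only the Fourier modes $e^{2\pi il\cdot x}$ of $a$ and $V$ with $2\pi hl=\theta'-\theta$ in $\T^d$ contribute. Therefore (H3) holds as soon as
\[
\sum_l\|\hat a(l)\|e^{2\pi R|l|}\le\eta,\qquad\sum_l|\hat V(l)|e^{2\pi R|l|}\le C_0 .
\]
The same applies to a sampled potential $V(hn)$. In particular every real periodic potential that extends to an entire function is allowed, whatever its size.

\begin{Theorem}\label{main}
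Assume (H1) and (H2). There exist $R,\eta,\delta>0$, depending only on $K$, $M$ and $\omega$, with the following property. If (H3) holds with these $R$, $\eta$ and some $C_0$, then there are $C,h_0>0$ such that, for $h<h_0$ and for each of the state spaces $X_h$:
\begin{itemize}
\item[(a)] if $\psi$ belongs to the spectral subspace of $A_h$ associated with any interval of length $\delta h^{-2}$, then
\begin{equation}\label{window}
\|\psi\|\le e^{C/h}\|B_h^*\psi\|;
\end{equation}
\item[(b)] for every $T\in(0,1]$ and every $\psi\in X_h$,
\begin{equation}\label{obs}
\|e^{TA_h}\psi\|\le e^{C/T}\int_0^T\|B_h^*e^{tA_h}\psi\|\,dt .
\end{equation}
\end{itemize}
Consequently every initial state has a control satisfying (\ref{control}) with $C_T=e^{C/T}$.
\end{Theorem}

\textbf{Remark 4.2.} If no Fermi surface contains a line, (H2) only says that $\omega$ is nonempty. If no Fermi surface is the whole of $\T^d$, (H2) holds whenever the complement of $\omega$ contains no line.

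\textbf{Remark 4.3.} The order $1/h$ in (\ref{window}) is optimal. Take $m=1$, $K(0)=0$, $W_h=0$ and $x^0\notin\overline\omega$. The function $\prod_j\cos^{2k}\pi(x_j-x_j^0)$, with $k=\lfloor cN\rfloor$ and $c$ small, lies in the lowest window on the torus and is exponentially small on $\omega$.

\begin{Theorem}\label{nec}
Let $W_h=0$. Suppose that $\overline\omega$ misses a translate of $L^\perp$ for some flat subspace $L$. Then, for all small $h$, the system is not null controllable in any time on the whole space, nor on $X_{h,\kappa}$ for some $\kappa=\kappa(h)$.
\end{Theorem}

The last result shows that the exponential decay in (H3) cannot be replaced by decay faster than every power.

\begin{Theorem}\label{nogo}
Let $d\ge2$ and $m=1$. Suppose that $K/M$ has a critical point $\theta^0$ whose Hessian is nondegenerate and indefinite. Then there exist $\eps>0$ and $\Z^d$-periodic complex functions $V_h$, bounded in $C^k$ for every $k$, with the following property. For $\omega=\{|x|<\eps\}+\Z^d$, $W_h=V_h(hn)$ and all small $h$, the system on the torus is not null controllable in any time.

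If $K$ and $M$ have real coefficients and $\theta^0\in\{0,\pi\}^d$, then for even $N$ the $V_h$ can be chosen real and convergent in $C^\infty$.
\end{Theorem}

\textbf{Remark 4.4.} By the Morse inequalities, every Morse function on $\T^d$ has a critical point of index one. So the hypothesis of Theorem \ref{nogo} holds whenever $K/M$ is a Morse function. This is Van Hove's observation on crystal vibrations \cite{VH53}.

\section{Proof of the main results}
The letters $c$, $C$ denote positive constants independent of $h$, $\kappa$ and $T$.

\subsection*{1. Proof of Theorem \ref{main}}
We begin with the key lemma, which is proved in the Appendix. A subset $Y$ of $\T^d$ is \emph{algebraic} if it is the set of common zeros of a family of real valued trigonometric polynomials. We denote by $\Sigma(Y)$ the union of the subtori that have a translate contained in $Y$.

\begin{Lemma}\label{mult}
Let $Y\subset\T^d$ be algebraic and let $\eps>0$. There exist $r,C,N_0>0$ such that, for all $N\ge N_0$ and $\theta^0\in\T^d$, some trigonometric polynomial $P$ of degree at most $\eps N$ satisfies
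\[
\|P\|_1\le e^{CN},\qquad P(\theta^0)=1,\qquad P=0\ \text{ on }\ \big((\theta^0+G_N)\cap Y_r\big)\setminus(\theta^0+\Sigma(Y)).
\]
\end{Lemma}

By the Floquet transform and Minkowski's inequality, it suffices to prove the theorem on $X_{h,\kappa}$, uniformly in $\kappa$. We first estimate functions with prescribed frequencies.

\begin{Lemma}\label{band}
(i) If $\omega$ is nonempty, there are $c,C>0$ such that $\|v\|\le e^{Ck}\|1_\omega v\|$ whenever $1\le k\le cN$ and the frequencies of $v\in X_{h,\kappa}$ satisfy $|\theta|\le hk$.

(ii) Assume (H2). For every $\tau$ there are $r_\tau,C_\tau>0$ such that, for large $N$, one has $\|v\|\le e^{C_\tau N}\|1_\omega v\|$ whenever the frequencies of $v\in X_{h,\kappa}$ lie in $(\F_\tau)_{r_\tau}$.
\end{Lemma}
\begin{proof}
(i) We may take $k$ to be an integer. The frequencies are of the form $h(\kappa+2\pi l)$ with $|l|\le k$. Let $\omega$ contain a closed cube of side $3\eps$, with $\eps\le1/4$. For $k\le\eps N$ put $p=\lfloor\eps N/k\rfloor$. In each coordinate $j$, the numbers $z_l=e^{iph(\kappa_j+2\pi l)}$, $-k\le l\le k$, satisfy $|z_l-z_{l'}|\ge2\eps|l-l'|/k$. Hence
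\[
\prod_{l'\ne l}|z_l-z_{l'}|\ge(2\eps/k)^{2k}k!^2\ge(2\eps/e)^{2k}.
\]
Given a frequency $\theta$, let $P$ be the product of the corresponding Lagrange polynomials in the variables $e^{ip\theta_j}$. Then $\|P\|_1\le e^{Ck}$, the operator $P(D)$ only involves shifts in $[0,2\eps N]^d$, and $P(D)v(n)=\hat v(\theta)e^{in\cdot\theta}$. Take the quadratic mean over $hn$ in the lower corner of side $\eps$ of the cube. This gives $|\hat v(\theta)|\le e^{Ck}\|1_\omega v\|$, and we sum over $\theta$.

(ii) Let $H_1,\dots,H_s$ be the subtori defined by the subspaces of Lemma \ref{finite}. By (H2) and compactness, there is $\eps>0$ such that $\omega^0=\{x:\dist(x,\R^d\setminus\omega)>3\eps\}$ satisfies $\omega^0+L_i^\perp=\R^d$ for all $i$. Let $\omega^j$ be the $j\eps$-neighbourhood of $\omega^0$. If the frequencies of $w$ lie in a translate of $H_i$, then $|w|$ is invariant under $L_i^\perp\cap\Z^d$, which is cocompact in $L_i^\perp$. For large $N$ it follows that
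\begin{equation}\label{oneplane}
\sup_n|w(n)|=\sup_{hn\in\omega^1}|w(n)| .
\end{equation}

Apply Lemma \ref{mult} to $Y=\F_\tau$ and $\eps$, and let $r_\tau$ be the resulting radius. Let $\theta^0$ be a frequency of $v$, and put $w=P(D)v$. Then $\hat w(\theta^0)=\hat v(\theta^0)$, the frequencies of $w$ lie in $\bigcup_i(\theta^0+H_i)$, and
\[
E:=\sup_{hn\in\omega^2}|w(n)|\le e^{CN}\|1_\omega v\| .
\]
It is enough to show that $|\hat w(\theta)|\le N^CE$ for every frequency $\theta$ of $w$.

We argue by induction on the cardinality of $I(\theta)=\{i:\theta\in\theta^0+H_i\}$, which is between $1$ and $s$. For each $i\notin I(\theta)$, some vector $l$ of a fixed basis of $L_i^\perp\cap\Z^d$ satisfies $e^{\sqrt{-1}\,l\cdot(\theta-\theta^0)}\ne1$. This number is an $N$-th root of unity. So the binomial $e^{\sqrt{-1}\,l\cdot(\,\cdot\,-\theta^0)}-1$ vanishes on $\theta^0+H_i$ and has modulus at least $4/N$ at $\theta$. Let $P'$ be the product of these binomials. Then $P'(D)w=w_1+w_2$, where the frequencies $\theta'$ of $w_1$ satisfy $I(\theta')=I(\theta)$, and those of $w_2$ satisfy $I(\theta')\subsetneq I(\theta)$. By induction $\sup|w_2|\le N^CE$, with $w_2=0$ at the first step. Hence $|w_1(n)|\le N^CE$ for $hn\in\omega^1$, and then for all $n$ by (\ref{oneplane}). Since $|\hat w(\theta)|\le N^s|\hat w_1(\theta)|$, the claim follows.
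\end{proof}

We now take the variable coefficients into account. Put $\Lambda=2\sum_{l\in\Z^d}e^{-|l|}$ and require $\eta\Lambda\le1/2$. By (H3),
\[
M(D)^{-1}W_h=Q^{1/2}\widetilde WQ^{1/2},
\]
where the block of $\widetilde W$ between the frequencies $\theta$ and $\theta'$ has norm at most $e^{-R|\theta-\theta'|/h}$. By Schur's test $\|\widetilde W\|\le\Lambda/2$. Adding $\Lambda C_0M(D)$ to $W_h$ shifts the spectrum by a constant and only changes $C_0$ in (H3). This does not affect the conclusions. We may thus assume that, for small $h$,
\begin{equation}\label{order}
0\le-\tfrac12A_h^0\le-A_h\le\beta h^{-2},\qquad -A_h^0\le\beta h^{-2},
\end{equation}
where $\beta\ge1$ depends only on $K$ and $M$. Let $X(I)$ be the spectral subspace of $-A_h$ for an interval $I$. The next lemma is an estimate of Combes--Thomas type \cite{CT73} in the frequency variable.

\begin{Lemma}\label{tail}
Let $k\ge1$, $I\subset[0,k^2]$, $\rho>0$, and
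\[
S_I=\bigcup\big\{\F_{h^2\mu}:\ \mu\ge0,\ \dist(\mu,I)\le\Lambda(\eta\mu+C_0)\big\}.
\]
If $\psi\in X(I)$, then the part of $\psi$ with frequencies outside $(S_I)_\rho$ has norm at most $Ck^{1+d/2}e^{-R\rho/(2h)}\|\psi\|$.
\end{Lemma}
\begin{proof}
Let $-A_h\phi=\lambda\phi$, with $\lambda\in I$ and $\|\phi\|=1$. Then $g=Q^{1/2}\phi$ satisfies
\[
Q^{-1}(A_h^0+\lambda)g=\widetilde Wg,
\]
and $\|g\|^2\le C_0+2\eta\lambda$ by (\ref{order}). The operator on the left is block diagonal in frequency, and its blocks outside $S_I$ are bounded below by $\Lambda$. In particular $S_I$ is nonempty. Let $e^\varphi$ be the multiplication by $\exp(R\dist(\theta,S_I)/(2h))$. Schur's test still gives $\|e^\varphi\widetilde We^{-\varphi}\|\le\Lambda/2$. If $g'$ is the part of $g$ with frequencies outside $S_I$, we obtain
\[
\Lambda\|e^\varphi g'\|\le\tfrac\Lambda2\big(\|e^\varphi g'\|+\|g\|\big),
\]
so that $\|e^\varphi g'\|\le Ck$. As $Q\ge1$, the same bound holds for the corresponding part of $\phi$. By (H1), (\ref{order}) and the min-max principle, $\dim X(I)\le Ck^d$. We conclude by the Cauchy--Schwarz inequality.
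\end{proof}

The proof of the theorem now takes five steps.

\medskip
\emph{Step 1: proof of (a).} By compactness, each $\tau$ has a neighbourhood $J_\tau$ such that $\F_{\tau'}\subset(\F_\tau)_{r_\tau/2}$ for all $\tau'\in J_\tau$. Cover $[-1,\beta+1]$ by the interiors of finitely many $J_\tau$. Choose $\delta\le1$ so that every subinterval of length at most $3\delta$ lies in one of them. We require $\Lambda\eta\beta\le\delta/2$, and $R\ge8C_\tau/r_\tau$ for these finitely many $\tau$.

Let $I\subset[0,\beta h^{-2}]$ have length at most $\delta h^{-2}$. For small $h$, the set $S_I$ is contained in the union of the $\F_{\tau'}$ with $\dist(\tau',h^2I)\le\delta$. Hence $S_I\subset(\F_\tau)_{r_\tau/2}$ for one of the chosen $\tau$. Write $\psi\in X(I)$ as $v+v'$, where $v$ collects the frequencies in $(\F_\tau)_{r_\tau}$. Lemma \ref{tail} gives $\|v'\|\le N^Ce^{-2C_\tau N}\|\psi\|$, and Lemma \ref{band}(ii) gives
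\[
\|\psi\|\le e^{C_\tau N}\big(\|B_h^*\psi\|+C\|v'\|\big).
\]
The last term is absorbed for large $N$. This proves (\ref{window}).

\medskip
\emph{Step 2: low frequencies.} The aim of Steps 2 to 4 is to show that, for every $k\ge1$,
\begin{equation}\label{S}
\|\psi\|\le e^{Ck}\int_0^{1/k}\|B_h^*e^{tA_h}\psi\|\,dt\qquad\text{for all }\psi\in X([0,k^2]).
\end{equation}
Let $I=[0,k^2]$ with $k^2\ge\Lambda C_0$. The numbers $\mu$ in the definition of $S_I$ are at most $4k^2$. So by (H1), $S_I\subset\{|\theta|\le C_1hk\}$ with $C_1\ge 1$. For $k\le c_0N$, Lemma \ref{band}(i) applies to the frequencies $|\theta|\le2C_1hk$, with a constant $e^{C_2k}$. The numbers $c_0$, $C_1$, $C_2$ depend only on $K$, $M$ and $\omega$. We impose our last requirement, $R\ge4C_2/C_1$. By Lemma \ref{tail}, the other frequencies of $\psi\in X(I)$ contribute at most $Ck^{1+d/2}e^{-2C_2k}\|\psi\|$.

As in Step 1, we get $\|\psi\|\le e^{Ck}\|B_h^*\psi\|$ for $k_0\le k\le c_0N$, where $k_0$ is a constant. The case $k<k_0$ follows from the case $k=k_0$. We apply this to $e^{tA_h}\psi$, use $\|\psi\|\le e^k\|e^{tA_h}\psi\|$ for $t\le1/k$, and integrate. This gives (\ref{S}) for $k\le c_0N$.

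\medskip
\emph{Step 3: a quantitative Kalman condition.} We claim that, for some integer $J\le CN$,
\begin{equation}\label{kalman}
\|\psi\|\le e^{CN}\max_{0\le j\le J}\|B_h^*(h^2A_h)^j\psi\|\qquad\text{for all }\psi\in X_h.
\end{equation}
The Bernstein polynomials $b_i(x)=\binom Jix^i(1-x)^{J-i}$ have sum $1$. By Hoeffding's inequality, $0\le b_i(x)\le e^{-2J(x-i/J)^2}$ on $[0,1]$. Put $\psi_i=b_i(-h^2A_h/\beta)\psi$. Up to an error of norm at most $e^{-J\delta^2/(2\beta^2)}\|\psi\|$, this vector lies in a spectral window of length $\delta h^{-2}$. By (\ref{window}),
\[
\|\psi\|\le\sum_{i=0}^J\|\psi_i\|\le e^{CN}\sum_{i=0}^J\Big(\|B_h^*\psi_i\|+e^{-J\delta^2/(2\beta^2)}\|\psi\|\Big).
\]
If $J$ is a large multiple of $N$, the last terms are absorbed. The moduli of the coefficients of all the $b_i$ add up to $3^J$, and (\ref{kalman}) follows.

In the two remaining steps we use nothing more about $B_h$ than
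\begin{equation}\label{unb}
\|B_h^*\psi\|\le C(\|\psi\|+\|A_h\psi\|).
\end{equation}

\medskip
\emph{Step 4: proof of (\ref{S}) for $k\ge c_0N$.} By expansion in Legendre polynomials, the coefficients of a vector valued polynomial $p$ of degree less than $J'$ have norm at most $C_*^{J'}\int_0^1\|p\|$, where $C_*$ is an absolute constant. Let $c_*=1/(e^3\beta C_*)$, and suppose that $J\le c_*J'$ and $0<\ell\le c_*J'$. Put $f(s)=B_h^*e^{sh^2A_h}\psi$. On $[0,\ell]$, it differs from its Taylor polynomial of degree $J'-1$ by at most $\|B_h\|(e\beta\ell/J')^{J'}\|\psi\|$. For $j\le J$ we have $j!/\ell^j\le(c_*J'/\ell)^{J'}$. Therefore
\[
\|f^{(j)}(0)\|\le\Big(\frac{C_*c_*J'}{\ell}\Big)^{J'}\frac1\ell\int_0^\ell\|f(s)\|\,ds+e^{-2J'}\|B_h\|\,\|\psi\| .
\]
By (\ref{unb}), $\|B_h\|\le CN^2$. Take for $J'$ a large multiple of $N$ and insert this bound in (\ref{kalman}). The last term is then absorbed. Choose $\ell=\min(c_*J',N^2/k)$, so that $h^2\ell\le1/k$ and $N^2/\ell\le Ck$. Since $x^{J'}\le e^{xJ'}$ for $x\ge0$, the factor $(C_*c_*J'/\ell)^{J'}$ is at most $e^{Ck}$. Returning to the variable $t=h^2s$, we get (\ref{S}) for all $\psi\in X_h$.

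\medskip
\emph{Step 5: proof of (b).} We use the method of Lebeau and Robbiano \cite{LR95}, in the telescoping form of Miller \cite{M10}. Let $\phi(t)=e^{tA_h}\psi$, $k\ge1$, $\sigma\ge2$ and $t'=t-\sigma/k\ge0$. Split $\phi=\phi_1+\phi_2$, where $\phi_1$ is the projection on $X([0,k^2])$. For $s\in[t-1/k,t]$ we have $s-t'\ge\sigma/(2k)$, so (\ref{unb}) gives
\[
\|\phi_2(s)\|+\|B_h^*\phi_2(s)\|\le Cke^{-\sigma k/4}\|\phi(t')\| .
\]
Apply (\ref{S}) to $\phi_1(t-1/k)$. With a constant $C_3\ge1$ independent of $\sigma$, we find
\[
\|\phi(t)\|\le e^{C_3k}\int_{t'}^t\|B_h^*\phi\|\,ds+e^{(C_3-\sigma/4)k}\|\phi(t')\| .
\]
Take $\sigma=8C_3$, $t_i=2^{-i}T$ and $k_i=2^{i+1}\sigma/T$. Then
\[
e^{-C_3k_i}\|\phi(t_i)\|-e^{-C_3k_{i+1}}\|\phi(t_{i+1})\|\le\int_{t_{i+1}}^{t_i}\|B_h^*\phi\|\,ds .
\]
Summation over $i\ge0$ yields (\ref{obs}). \qed

\subsection*{2. Proof of Theorem \ref{nec}}
By Lemma \ref{finite} we may assume that $L$ is rational. Let $\theta^0+L\subset\F_\tau$, and let $x^0+L^\perp$ miss $\overline\omega$. Let $E$ be a $d\times e$ matrix whose columns form a basis of $L\cap\Z^d$. Its transpose $E^t$ maps $\Z^d$ onto $\Z^e$. The matrix $(K-\tau M)(\theta^0+E\xi)$ has zero determinant, and its entries lie in the integral domain of trigonometric polynomials in $\xi\in\T^e$. It therefore annihilates a nonzero vector $\phi(\xi)=\sum_j\phi_je^{ij\cdot\xi}$ of such polynomials.

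Choose $n^0\in\Z^d$ with $|hn^0-x^0|\le h$, and set
\[
v(n)=N^{-e}\sum_{\xi\in2\pi h\Z^e/2\pi\Z^e}\phi(\xi)e^{i(\theta^0+E\xi)\cdot(n-n^0)}=e^{i\theta^0\cdot(n-n^0)}\sum_{j+E^t(n-n^0)\in N\Z^e}\phi_j .
\]
The first expression shows that $A_hv=-h^{-2}\tau v$, and that $v\in X_{h,\kappa}$ with $\kappa=N\theta^0$ modulo $2\pi\Z^d$. The second shows that $v\ne0$ for large $N$. It also shows that $v(n)=0$ unless $hn$ is within $Ch$ of $x^0+L^\perp+\Z^d$. This set is closed and periodic, so it is at positive distance from $\overline\omega$. Thus $B_h^*v=0$ for small $h$, which settles the case of $X_{h,\kappa}$.

On the whole space, fix $h$ and let $\psi_j$ be the normalized restriction of $v$ to $[-j,j]^d$. Since $|v|$ is periodic, $(A_h+h^{-2}\tau)\psi_j\to0$ as $j\to\infty$. Hence $\|e^{TA_h}\psi_j\|\to e^{-T\tau/h^2}$, while $B_h^*e^{tA_h}\psi_j\to0$ uniformly on $[0,T]$. If the system were null controllable, the uniform boundedness principle would give $\|e^{TA_h}\psi\|\le C_h\sup_{t\le T}\|B_h^*e^{tA_h}\psi\|$ for all $\psi$. This is a contradiction. \qed

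\subsection*{3. Proof of Theorem \ref{nogo}}
Put $\tau=K(\theta^0)/M(\theta^0)$ and
\[
p(\theta)=(K-\tau M)(\theta^0+\theta)=\sum_lp_le^{il\cdot\theta},\qquad p(hD)w(x)=\sum_lp_lw(x+hl).
\]
Then $p(0)=0$, $\nabla p(0)=0$, and the Hessian of $p$ at $0$ is nondegenerate and indefinite. So $h^{-2}p(hD)$ approximates a second order operator with real characteristics, for which unique continuation fails. We shall reproduce this failure exactly on the grid.

The null vectors of the Hessian span $\R^d$. Choose a basis $\nu_1,\dots,\nu_d$ of null vectors and put $\varrho(x)=\max_j|\nu_j\cdot x|$. We scale them so that $\{\varrho\le3\}\subset(-\frac14,\frac14)^d$. Let $f\in C_c^\infty(\R)$ be positive for $1<|t|<3$ and zero elsewhere.

\medskip
\emph{Step 1: exact solutions that vanish at the nodes of a ball.} Fix $\nu=\nu_j$. In the coordinates $2\tan(\theta_i/2)$, the function $p$ is rational. Restrict it to a plane through $0$ that contains $\nu$ and on which the Hessian is nondegenerate. Its zero set there is a real algebraic curve with an ordinary node at $0$. One branch gives a real analytic arc $\gamma(s)=s\nu+O(s^2)$ with $p(\gamma(s))=0$. It is holomorphic near a disc $|s|\le2s_1$, with $s_1\le1$, and the points $(e^{\pm i\gamma_1(s)},\dots,e^{\pm i\gamma_d(s)})$ lie on an irreducible algebraic curve of $\CC^{2d}$.

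We use the following theorem of Sadullaev \cite{S83}. If $E$, $E'$ are compact subsets of an irreducible algebraic curve, and $E$ is not polar in the curve, then $\sup_{E'}|P|\le e^{C\deg P}\sup_E|P|$ for all polynomials $P$. An arc is not polar. Hence every trigonometric polynomial $P$ of degree at most $a$ satisfies
\begin{equation}\label{sad}
\sup_{|s|\le2s_1}|P(\gamma(s))|\le e^{Ca}\sup_{-s_1\le s\le s_1}|P(\gamma(s))| .
\end{equation}

Consider on $[-s_1,s_1]$ the measure $d\mu=\frac N{2\pi}\hat f(Ns)e^{-Ns^2}ds$, where $\hat f(\sigma)=\int f(t)e^{-i\sigma t}dt$. If $F$ is holomorphic near the disc, then
\[
\int F\,d\mu=\frac N{2\pi}\int f(t)\int_{-s_1}^{s_1}F(s)e^{-iNst-Ns^2}ds\,dt .
\]
Replace the inner segment by the three other sides of the rectangle reaching $\operatorname{Im}s=-\sgn(t)s_1/2$. As $|t|\ge1$, the exponential has modulus at most $e^{-Ns_1^2/4}$ there. Together with (\ref{sad}), this gives $c,\eps>0$ such that, for large $N$,
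\[
\Big|\int P\circ\gamma\,d\mu\Big|\le e^{-cN}\sup_{[-s_1,s_1]}|P\circ\gamma|\qquad\text{if }\deg P\le\eps N .
\]
By the Hahn--Banach and Riesz theorems, there is a measure $\mu'$ on $[-s_1,s_1]$, of total variation at most $e^{-cN}$, that agrees with $\mu$ on these functions. Set
\[
g_{j,h}(x)=\int e^{iNx\cdot\gamma(s)}\,d(\mu-\mu')(s).
\]
Then $p(hD)g_{j,h}=0$ on $\R^d$, and $g_{j,h}(hn)=0$ for $|n|\le\eps N$. The change of variable $s=h\sigma$ and dominated convergence show that $g_{j,h}\to f(\nu_j\cdot x)$ in $C^\infty_{\rm loc}$.

The sum $g_h=\sum_jg_{j,h}$ therefore converges to a function that is positive on $\{1<\varrho<3\}$. We decrease $\eps$ so that it works for all $j$, and so that $\varrho<1$ on $\{|x|<\eps\}$.

\medskip
\emph{Step 2: the potential.} Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $\{\varrho\le2\}$ and supported in $\{\varrho<3\}$. Let $\Psi:\R^d\to\R^d$ be smooth, zero on $[-\frac14,\frac14]^d$, with $\Psi(x+l)=\Psi(x)+l$ for $l\in\Z^d$. Choose $\kappa_h\in[-\pi,\pi]^d$ congruent to $-N\theta^0$ modulo $2\pi\Z^d$, and define
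\[
w_h=(\chi g_h+1-\chi)\,e^{i\kappa_h\cdot\Psi},
\]
where the first factor is extended periodically from the cube $[-\frac12,\frac12]^d$. In this cube, for small $h$, we have $|w_h|\ge c$ where $\varrho\ge3/2$, and $p(hD)w_h=0$ where $\varrho\le7/4$.

Define $\overline{V_h}=-h^{-2}p(hD)w_h/w_h$ on the first region, and $V_h=0$ on the second. This function is smooth and periodic. Since $\sum p_l=0$ and $\sum lp_l=0$, Taylor's formula shows that it is bounded in every $C^k$. The function $v(n)=e^{i\theta^0\cdot n}w_h(hn)$ is nonzero and $N$-periodic, vanishes for $hn\in\omega$, and satisfies
\[
h^{-2}K(D)v+\overline{V_h}\,v=h^{-2}\tau M(D)v .
\]
It is thus an eigenvector of $A_h^*$ with $B_h^*v=0$.

Under the last hypothesis of the theorem, the $p_l$ are real and $\kappa_h=0$. Replacing $g_h$ by its real part gives real potentials, and they converge in $C^\infty$. \qed

\section{Examples, and the heat equation with Dirichlet boundary control}

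\subsection*{1. Some classical schemes}
\emph{Standard finite differences.} Here $M=1$ and
\begin{equation}\label{std}
K(\theta)=\sum_{j=1}^d\alpha_j(2-2\cos\theta_j),\qquad\alpha_j>0 .
\end{equation}
Unequal $\alpha_j$ correspond to unequal mesh widths, after rescaling the axes. Suppose that $K$ is constant on a line $\theta+\R w$, and put $z_j=e^{i\sgn(w_j)\theta_j}$. Then $\sum\alpha_jz_j=0$, the sum running over the $j$ for which $|w_j|$ is maximal. For $d=2$ and $\alpha_1=\alpha_2$, the lines are $\theta_1\pm\theta_2=\pi$, and (H2) says that $\omega$ meets every line of slope $\pm1$. If instead
\begin{equation}\label{aniso}
\alpha_j>\alpha_1+\dots+\alpha_{j-1}\qquad(2\le j\le d),
\end{equation}
there is no flat line, and every nonempty $\omega$ satisfies (H2).

\emph{Fourth order finite differences.} Here $M=1$ and $K=\sum_j(\frac52-\frac83\cos\theta_j+\frac16\cos2\theta_j)$. Along a flat line, $\sum z_j=0$ over the $j$ with the least nonzero $|w_j|$, and $\sum z_j^2=0$ over those with the largest $|w_j|$. For $d\le3$ these two groups must coincide. The two equations have no solution with two terms. With three terms they are solved by the cube roots of unity. So in dimension two, every nonempty $\omega$ satisfies (H2). In dimension three, (H2) says that $\omega$ meets every plane $x_1\pm x_2\pm x_3=\text{const}$.

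For both schemes $(\pi,0,\dots,0)$ is a nondegenerate saddle point when $d\ge2$. Theorem \ref{nogo} therefore applies to them with real potentials.

\emph{Linear finite elements.} Cut the squares of the plane along the direction $(1,1)$. Then $K$ is given by (\ref{std}) with $\alpha_j=1$, and
\[
M=\tfrac12+\tfrac16\big(\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)\big).
\]
For $\tau>0$, the nonzero frequencies of $K-\tau M$ are the vertices of a hexagon. A flat line must be normal to a side whose two coefficients have the same modulus. This leaves only the direction $(1,-1)$, and $\{\theta_1+\theta_2=\pi\}$ does lie in $\F_{12}$. Thus (H2) says that $\omega$ meets every line parallel to the diagonals of the mesh. Mass lumping adds the second family of diagonals.

\subsection*{2. Dirichlet boundary control}
Let $d\ge2$ and $\Omega=(0,\frac12)^d$. Let $\Gamma=\bigcup_F\Gamma_F$, where $F$ runs over the closed faces of $\Omega$ and $\Gamma_F$ is relatively open in $F$. We consider
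\begin{equation}\label{dir}
\dot y=\sum_j\alpha_j\partial_j^2y\ \text{ in }\Omega,\qquad y=1_\Gamma u\ \text{ on }\partial\Omega,\qquad y(0)=y_0\in L^2(\Omega),
\end{equation}
discretized by the scheme (\ref{std}) with $N$ even.

Now $X_h$ is the space of functions on the interior nodes. It is identified with the space of $N$-periodic functions that are odd in each variable. The space $U_h$ consists of the functions on the nodes of $\Gamma$ that lie on exactly one face, with $\|u\|^2=h^{d-1}\sum|u|^2$. At such a node $x$, on a face normal to the $j$-th axis, $B_h^*\psi(x)=\alpha_j\psi(x')/h$, where $x'$ is the interior neighbour of $x$. Let $\widetilde\Gamma$ be the orbit of $\Gamma$ under sign changes of the coordinates and translations by $\Z^d$.

\begin{Theorem}\label{bdry}
If $\widetilde\Gamma$ meets every translate of $L^\perp$ for every flat subspace $L$, then there are $C,h_0>0$ such that (\ref{obs}) holds for this system, for all $h<h_0$ and $T\in(0,1]$. In particular, under (\ref{aniso}), it holds for every nonempty $\Gamma$.
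\end{Theorem}
\begin{proof}
In view of Steps 4 and 5 above, it suffices to check (\ref{unb}), (\ref{kalman}), and (\ref{S}) for $k\le c_0N$. The functions $e_l=2^d\prod_j\sin(2\pi l_jx_j)$, $1\le l_j<N/2$, form an orthonormal basis of eigenvectors of $-A_h$, with eigenvalues $\lambda_{l,h}\ge c|l|^2$. We write $\psi=\sum c_le_l$, and we argue on the face $\{x_1=0\}$, the other faces being similar.

Each tangential sine coefficient of $\psi(h,\cdot)/h$ is bounded by
\[
C\sum_{l_1}l_1|c_l|\le C\Big(\sum_{l_1}l_1^4|c_l|^2\Big)^{1/2}.
\]
This gives (\ref{unb}).

Next, use integer coordinates $n=(n_1,n')$. The scheme expresses $\psi(n_1+1,n')$ through $h^2A_h\psi(n)$, $\psi(n)$ and the values of $\psi$ at the other neighbours of $n$. Also $\psi(0,\cdot)=0$. By induction, $\psi(n_1,n')$ is a linear combination of the numbers
\[
(h^2A_h)^j\psi(1,n''),\qquad j<|n_1|,\quad|n''-n'|<|n_1|,
\]
with coefficients whose moduli add up to at most $C^{|n_1|}$. If $hn$ is close enough to a given point of $\Gamma_F$, each of these numbers is either zero or $\pm h/\alpha_1$ times an entry of $B_h^*(h^2A_h)^j\psi$. Hence there is a periodic open set $\omega\supset\widetilde\Gamma$, independent of $h$, with
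\[
\|1_\omega\psi\|\le e^{CN}\max_{j\le N}\|B_h^*(h^2A_h)^j\psi\| .
\]
This set satisfies (H2). So (\ref{kalman}) for the observation $1_\omega$ on the torus implies (\ref{kalman}) for $B_h^*$, with $J+N$ in place of $J$.

Finally let $\psi\in X([0,k^2])$, with $k\le c_0N$ and $c_0$ small, and suppose that $\Gamma_F\ne\emptyset$ for our face. Only indices $|l|\le k'=\lceil Ck\rceil\le N/4$ occur in $\psi$. By Lemma \ref{band}(i) in dimension $d-1$, each tangential sine coefficient $f(t)$ of $(e^{tA_h}\psi)(h,\cdot)/h$ satisfies $|f(t)|\le e^{Ck}\|B_h^*e^{tA_h}\psi\|$. It has the form
\[
f(t)=e^{-\mu t}\sum_{i=1}^{k'}a_ie^{-\mu_it},\qquad\mu\le k^2,\quad\mu_i=4\alpha_1h^{-2}\sin^2(\pi ih),\quad|a_i|\ge c|c_{(i,l')}| .
\]
Let $\Delta=1/(kk')$ and $z_i=e^{-\Delta\mu_i}$. Then $|z_i-z_j|\ge c|i^2-j^2|/k^2$. Since
\[
\prod_{j\ne i}|i^2-j^2|=\frac{(k'-i)!\,(k'+i)!}{2i^2},
\]
we get $\prod_{j\ne i}|z_i-z_j|\ge e^{-Ck}$. Lagrange interpolation yields $|a_i|\le e^{Ck}\sum_{0\le j<k'}|f(t+j\Delta)|$ for $0\le t\le\Delta$. Integrating in $t$ and summing over $l$, we obtain (\ref{S}).
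\end{proof}

We return to the minimization problem of \cite{N11}. We regard $U_h$ as a subspace of $U=L^2(\partial\Omega)$, by extending each nodal value to the $(d-1)$-dimensional cube of side $h$ centered at the node. Let $y_{0h}$ be the restriction to the grid of the sine series of $y_0$, truncated to $|l|<N/2$.

\begin{Proposition}
Assume the hypothesis of Theorem \ref{bdry}, and that the boundary of $\Gamma$ in $\partial\Omega$ has measure zero. Let $T>0$ and $1<q<\infty$. Then the control $u_h$ of minimal $L^q(0,T;U)$ norm such that $y_h(T)=0$ converges strongly in this space to the null control $u$ of minimal norm of (\ref{dir}).
\end{Proposition}
\begin{proof}
In the sine basis, (\ref{dir}) reads $\dot y_l=-\lambda_ly_l+\langle u,B^*e_l\rangle_U$, where $B^*e_l$ is the inward conormal derivative of $e_l$ on $\Gamma$. The discrete system has the same form. For fixed $l$, we have $\lambda_{l,h}\to\lambda_l$ and $B_h^*e_l\to B^*e_l$ in $U$. Moreover $\|B_h^*e_l\|\le C|l|$.

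By Theorem \ref{bdry} the $u_h$ are bounded, and their weak limit points are null controls for (\ref{dir}). So (\ref{dir}) is null controllable in every time with finite cost, and $u$ is well defined. Since $L^q(0,T;U)$ is uniformly convex, it remains to show that $\limsup\|u_h\|\le\|u\|$.

Let $y$ be the trajectory of $u$, and let $\sigma>0$ be small. The control $u(\cdot+\sigma)$ steers $y(\sigma)$ to zero in time $T-\sigma$. As $\sigma\to0$, the coefficients of $y_0-y(\sigma)$ tend to zero and are bounded by $C|l|$. After free evolution during the time $T/4$, this difference therefore tends to zero in $L^2(\Omega)$. It can then be steered to zero by the time $T/2$, at a cost that tends to zero. Adding the two controls, we obtain a null control $u^\sigma$ for $y_0$ in time $T-\sigma$, with $\limsup_{\sigma\to0}\|u^\sigma\|\le\|u\|$.

Fix $\sigma$, and apply to the discrete system the orthogonal projection of $u^\sigma(t)$ onto $U_h$. The coefficients of $y_h(T-\sigma)$ tend to zero with $h$ and are bounded by $C|l|$. After free evolution, $\|y_h(T-\sigma/2)\|\to0$. By Theorem \ref{bdry}, this state can be steered to zero in the remaining time at a cost that tends to zero. Hence $\limsup\|u_h\|\le\|u^\sigma\|$, and we let $\sigma\to0$.
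\end{proof}

\section*{Appendix: proof of Lemma \ref{mult}}
The ring of real valued trigonometric polynomials is Noetherian. We may therefore assume that the lemma holds, for every $\eps$, for all algebraic sets strictly contained in $Y$. If $Y$ is empty or equal to $\T^d$, we take $P=1$.

Otherwise, let $H$ be the identity component of the closed group $\{\theta:\theta+Y=Y\}$. It is a subtorus, and $H\subset\Sigma(Y)$. An automorphism of $\T^d$ preserves $G_N$ and $\|\cdot\|_1$, and it changes degrees and distances by bounded factors. So we may assume that
\[
H=\{0\}\times\T^{d-e},\qquad Y=Y'\times\T^{d-e},\qquad e\ge1 .
\]
Let $F_1,\dots,F_s$ generate the ideal of real valued trigonometric polynomials on $\T^e$ that vanish on $Y'$. We also view them as functions on $\T^d$. For $v\in\Z^e\setminus\{0\}$, set
\[
Y^v=\{\theta\in Y:\ \partial_vF_j(\theta)=0\ \text{for all }j\}.
\]
This algebraic set is strictly contained in $Y$. Indeed, otherwise the ideal would be stable under $\partial_v$, and all the $\partial_v^kF_j$ would vanish on $Y'$. By analyticity $Y'$ would be invariant under $\R v$, contrary to the definition of $H$.

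\medskip
\emph{Step 1: removing the neighbourhoods of the sets $Y^v$.} Let $a=\lfloor\eps N/4\rfloor$ and
\[
\Phi(t)=\prod_{i=1}^e\Big(\frac{\sin(at_i/2)}{a\sin(t_i/2)}\Big)^2 .
\]
This Fej\'er kernel has degree less than $a$, and $\Phi(0)=\|\Phi\|_1=1$. For $|v|\le N/2$ we have $\Phi(2\pi hv)\le\prod_i\min\big(1,N^2/(2av_i)^2\big)$. Hence there is an integer $b\ge1$, depending only on $\eps$ and $e$, such that for large $N$
\begin{equation}\label{far}
\sum_{b<|v|\le N/2}\Phi(2\pi hv)\le\tfrac14 .
\end{equation}

Apply the induction hypothesis to the finitely many $Y^v$ with $0<|v|\le b$, and multiply the resulting polynomials. Since $\Sigma(Y^v)\subset\Sigma(Y)$, we obtain $r_1>0$ and a polynomial $P_1$ of degree at most $\eps N/4$, with $\|P_1\|_1\le e^{CN}$ and $P_1(\theta^0)=1$, that vanishes on
\[
\big((\theta^0+G_N)\cap O\big)\setminus(\theta^0+\Sigma(Y)),\qquad O=\bigcup_{0<|v|\le b}(Y^v)_{r_1}.
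\]

It remains to treat $Z=((\theta^0+G_N)\cap Y_r)\setminus O$. Let $Z'$ be its projection on $\T^e$. By compactness there are $c_1,r_2>0$ such that $\max_j|\partial_vF_j|\ge c_1$ on $Y_{r_2}\setminus O$, for $0<|v|\le b$. If $r\le r_2$ and $N$ is large, Taylor's formula gives
\begin{equation}\label{near}
\max_j|F_j(\xi+2\pi hv)-F_j(\xi)|\ge c_1h\qquad(\xi\in Z',\ 0<|v|\le b).
\end{equation}
Note that $c_1$ does not depend on $r$. Moreover $|F_j|\le\rho/2$ on $Y_r$, where $\rho=C_Fr$ and $C_F$ depends only on the $F_j$.

\medskip
\emph{Step 2: interpolation on $Z'$.} Let $\nu$ be the largest odd integer with $\nu\sum_j\deg F_j\le\eps N/4$. Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and put
\[
g(x)=\frac{T_\nu(x/\rho)}{T_\nu'(0)\,x/\rho}.
\]
This is a polynomial with $g(0)=1$. Since $|T_\nu(\sin\varphi)|=|\sin\nu\varphi|$, it satisfies
\begin{equation}\label{cheb}
|g(x)|\le\min\Big(1,\frac\rho{\nu|x|}\Big)\qquad(-\rho\le x\le\rho).
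\end{equation}
For $\xi\in Z'$ define
\[
Q_\xi(t)=\Phi(t-\xi)\prod_{j=1}^sg\big(F_j(t)-F_j(\xi)\big).
\]
Its degree is at most $\eps N/2$, and $Q_\xi(\xi)=1$. By (\ref{far}), (\ref{near}) and (\ref{cheb}),
\[
\sum_{\xi'\in Z'\setminus\{\xi\}}|Q_\xi(\xi')|\le\frac14+(2b+1)^e\,\frac{\rho N}{\nu c_1}.
\]
The ratio $N/\nu$ is bounded. We now fix $r$ so small that the right hand side is at most $1/2$.

The moduli of the coefficients of $T_\nu$ add up to at most $3^\nu$, so $\|Q_\xi\|_1\le e^{CN}$. The matrix $(Q_\xi(\xi'))$ is invertible by a Neumann series, and the absolute row sums of its inverse are at most $2$. We obtain trigonometric polynomials $\ell_\xi$, of degree at most $\eps N/2$ and norm at most $2e^{CN}$, such that $\ell_\xi(\xi')=\delta_{\xi\xi'}$ on $Z'$.

\medskip
\emph{Step 3: normalization at $\theta^0$.} Let $\xi^0$ be the projection of $\theta^0$ on $\T^e$. It need not belong to $Z'$. The polynomials $\ell_\xi$, together with $1-\sum_\xi\ell_\xi$, have sum $1$. So one of them has modulus at least $1/(N^e+1)$ at $\xi^0$. It vanishes on $Z'$, except possibly at one point $\xi$.

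If there is such a point and $\xi\ne\xi^0$, choose a coordinate $j$ with $\xi_j\ne\xi_j^0$, and multiply the polynomial by $e^{it_j}-e^{i\xi_j}$. This factor has modulus at least $4/N$ at $\xi^0$. After normalization we get $P_2$, of degree at most $\eps N/2+1$ and norm at most $e^{CN}$, with $P_2(\theta^0)=1$ and $P_2=0$ on $Z\setminus(\theta^0+H)$. The product $P=P_1P_2$ has the required properties. \qed

\section{Conclusion}
For symmetric coercive periodic schemes, the remainder in the discrete observability inequality can be removed under the geometric condition (H2). The scheme then has the control cost $e^{C/T}$ of the heat equation, also under the analytic perturbations (H3). For constant coefficients on the whole space, the condition on $\overline\omega$ is necessary. For scalar schemes in dimension $d\ge2$, a nondegenerate saddle point of the dispersion relation prevents such a result from holding for all small control sets and all bounded families of smooth potentials.

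Several cases are not covered. We do not decide the borderline case in which (H2) holds for $\overline\omega$ but not for $\omega$. On the torus alone, we do not claim that a flat piece of a Fermi surface is an obstruction when it avoids the grid $G_N$. General domains are outside the method. Finally, the potentials of Theorem \ref{nogo} depend on $h$, and we leave open whether a single smooth potential can have the same effect.

\begin{thebibliography}{99}
\bibitem{AB20} D. Allonsius and F. Boyer, Boundary null-controllability of semi-discrete coupled parabolic systems in some multi-dimensional geometries, Math. Control Relat. Fields 10 (2020), 217--256.
\bibitem{BJW26} Y. Bourroux, P. Jaming and Y. Wang, Approximate null-controllability of discrete heat equations with potentials on lattices, arXiv:2603.12765.
\bibitem{BHL10} F. Boyer, F. Hubert and J. Le Rousseau, Discrete Carleman estimates for elliptic operators in arbitrary dimension and applications, SIAM J. Control Optim. 48 (2010), 5357--5397.
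\bibitem{BL14} F. Boyer and J. Le Rousseau, Carleman estimates for semi-discrete parabolic operators and application to the controllability of semi-linear semi-discrete parabolic equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 1035--1078.
\bibitem{C22} A. Cohen, Fractal uncertainty for discrete 2D Cantor sets, arXiv:2206.14131.
\bibitem{CT73} J.-M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973), 251--270.
\bibitem{J90} S. Jaffard, Contr\^ole interne exact des vibrations d'une plaque rectangulaire, Portugal. Math. 47 (1990), 423--429.
\bibitem{K62} J.-P. Kahane, Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires, Ann. Sci. \'Ecole Norm. Sup. 79 (1962), 93--150.
\bibitem{Ku16} P. Kuchment, An overview of periodic elliptic operators, Bull. Amer. Math. Soc. 53 (2016), 343--414.
\bibitem{LT06} S. Labb\'e and E. Tr\'elat, Uniform controllability of semidiscrete approximations of parabolic control systems, Systems Control Lett. 55 (2006), 597--609.
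\bibitem{LR95} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{LiZ26} Z. Li and H. Zhang, Discrete FUP for Cantor sets in higher dimension, arXiv:2612.01951.
\bibitem{LZ98} A. L\'opez and E. Zuazua, Some new results related to the null controllability of the 1-d heat equation, S\'eminaire \'Equations aux D\'eriv\'ees Partielles, \'Ecole Polytechnique, 1997--1998, Exp. VIII.
\bibitem{LW26} Q. L\"u and Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes, arXiv:2610.02983.
\bibitem{M10} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.
\bibitem{N11} T. Nguyen, The uniform controllability property of semidiscrete approximations for the parabolic distributed parameter systems in Banach spaces, arXiv:1106.4988.
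\bibitem{S83} A. Sadullaev, An estimate for polynomials on analytic sets, Math. USSR-Izv. 20 (1983), 493--502.
\bibitem{VH53} L. Van Hove, The occurrence of singularities in the elastic frequency distribution of a crystal, Phys. Rev. 89 (1953), 1189--1193.
\bibitem{Z06} E. Zuazua, Control and numerical approximation of the wave and heat equations, Proceedings of the International Congress of Mathematicians, Madrid 2006, Vol. III, 1389--1417.
\end{thebibliography}
\end{document}
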